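# MIND THE EDGES: INFOMAX EXACTLY DISENTANGLES ROUGH GENERATIVE FACTORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Can a factorized encoder disentangle without the help of a prior? Existing accounts assume that images depend differentiably on their generative factors. We show that the answer turns on this assumption, which fails for images with sharp edges or power-law texture. For such *rough* generators we compute the high-SNR limit of the InfoMax objective with a factorized Gaussian encoder, over all measurable codes. Its maximizers are exactly the lossless Sobolev codes in which each latent responds to a single factor almost everywhere. The factors may be dependent and may have equal scales, and no decoder constraint or prior is used. For differentiable generators the statement is false, even with independent, orthogonal and scale-separated factors. When the factors have different roughness exponents, we prove that InfoMax recovers their hierarchy with no assumption on how they interact. This also gives exact identifiability of nonlinear ICA in a class closed under all bi-Lipschitz distortions of image space.

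## 1 INTRODUCTION

Nonlinear generative factors cannot be recovered from statistical independence alone (Hyvärinen & Pajunen, 1999; Locatello et al., 2019). Autoencoders with factorized Gaussian encoders nevertheless often find them. The usual explanation is that a diagonal covariance favors decoders with orthogonal Jacobian columns (Rolínek et al., 2019; Reizinger et al., 2022). Work on identifiability then combines this orthogonality with independence of the factors (Gresele et al., 2021; Buchholz et al., 2022; Simon et al., 2026).

Anonymous (2027) asks when encoder factorization suffices on its own, and proposes an InfoMax autoencoder with no prior-matching term. The supporting theorem assumes a smooth generator whose factors are independent, locally orthogonal and separated in energy. Its argument is that the low-noise posterior has a diagonal covariance with distinct entries, which no nontrivial rotation keeps diagonal. However, a code can first equalize these entries and then rotate. We show below that such entangled codes tie with the true factors in the low-noise limit.

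A second line of work allows dependent factors and limits how they interact in the generator (Lachapelle et al., 2023; Brady et al., 2023; 2025; Matthes et al., 2026). These results concern differentiable maps, and they require the learned decoder to obey the structural constraint as well. They do not say that a general-purpose objective will find the factors.

Here we prove that InfoMax does find them when the generator is not differentiable. The posterior covariance of a rough generator remains random at arbitrarily low noise, and it fluctuates independently for different factors. Only the true axes diagonalize all of its realizations. This leads to an exact formula for the limiting objective and a description of all its maximizers (Theorem 3.1), with a version at finite noise and resolution (Corollary 3.2). We then show that differences in roughness give a notion of scale separation under which the learned hierarchy is exact (Theorem 3.3).

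## 2 PRELIMINARIES

### 2.1 Rough Generators

Images lie in a separable Hilbert space $\mathcal H$, such as $L^2(\mathbb R^2)$. They are generated as $X=f(Y)$ with $Y\in\Omega=[0,1]^d$. We write $Y=(Y_1,\dots,Y_K)$, where factor $k$ has dimension $d_k\ge1$ and occupies the coordinate subspace $E_k\subset\mathbb R^d$.

Moving an edge by $t$ changes a region of area proportional to $|t|$. The image therefore moves by order $|t|^{1/2}$, and $f$ has no Jacobian (Donoho & Grimes, 2005; Wakin et al., 2005). We call a generator *rough* if it moves images by order $|t|^\alpha$ for some $\alpha<1$.

### 2.2 InfoMax with a Factorized Encoder

The noisy image is $X_\gamma=\sqrt\gamma X+\epsilon$, where $\gamma$ is the SNR and $\epsilon$ is white noise. A *code* is any measurable $Z=g(X)\in\mathbb R^d$ with finite variance and finite differential entropy. We describe it by $\phi=g\circ f$ and divide it into latents $Z_1,\dots,Z_K$ of sizes $d_1,\dots,d_K$. It is *disentangled* if $Z_k=\phi_k(Y_{\pi(k)})$ almost surely, for a permutation $\pi$ and maps $\phi_k$ that are injective off a null set.

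The encoder is a factorized Gaussian,
$$q(z\mid x_\gamma)=\prod_k\mathcal N\big(z_k;\mu_k(x_\gamma,\gamma),S_k(x_\gamma,\gamma)\big).$$
Its covariance $S=\mathrm{diag}(S_1,\dots,S_K)$ is diagonal when the factors are scalar. The information it captures is the Barber–Agakov (2003) bound
$$\mathcal I_\gamma(g,q)=h(Z)+\mathbb E\log q(Z\mid X_\gamma)\le I(Z;X_\gamma)\le I(X;X_\gamma).\tag{1}$$
This is our formalization of the criterion in Theorem 3.1 of Anonymous (2027): mutual information, less the cost of approximating the posterior by a factorized Gaussian. It contains no prior.

We call $q$ *clamped* if $\bar S(\gamma)\preceq S(x_\gamma,\gamma)\preceq\Lambda\bar S(\gamma)$ for some deterministic block-diagonal $\bar S(\gamma)\succ0$ and some constant $\Lambda$. For scalar latents, this says that each log-variance is an arbitrary function of $\gamma$ plus a bounded function of the input. The bound may be as large as we like.

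### 2.3 Posteriors in Non-Regular Models

For rough signals in white noise, the rescaled posterior does not become Gaussian. The likelihood ratio converges instead to the exponential of a fractional Brownian motion with drift (Ibragimov & Has'minskii, 1981). We combine this phenomenon with an idea from linear source separation, where fluctuating variances identify sources by joint diagonalization (Pham & Cardoso, 2001). In that setting the fluctuations come from nonstationary data. Here they come from the added noise.

## 3 INFOMAX ON ROUGH GENERATORS

### 3.1 Disentanglement without a Prior

**Assumption 1.**

- **(A1)** $Y$ has a continuous, positive density $p$ on $\Omega$.
- **(A2)** (Roughness) For constants $c,C>0$, $\;c|y-y'|^\alpha\le\|f(y)-f(y')\|\le C|y-y'|^\alpha$ on $\Omega$.
- **(A3)** (Local scaling) For almost every $y$ there is a function $\psi_y$ such that, for all $u,v$,
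$$r^{-2\alpha}\|f(y+ru)-f(y+rv)\|^2\to\psi_y(u-v)\qquad(r\downarrow0).$$
- **(A4)** (Interactions are of lower order) For almost every $y$, all $k\ne l$, and all $u\in E_k$, $v\in E_l$,
$$\|f(y+ru+rv)-f(y+ru)-f(y+rv)+f(y)\|=o(r^\alpha).$$
- **(A5)** (Irreducibility) For almost every $y$, no $E_k$ is a direct sum of nonzero subspaces $E',E''$ such that $\psi_y(u'+u'')=\psi_y(u')+\psi_y(u'')$ for all $u'\in E'$, $u''\in E''$.

Conditions (A4) and (A5) are non-smooth counterparts of the interaction and irreducibility conditions of Brady et al. (2023; 2025) and Matthes et al. (2026). For scalar factors (A5) is vacuous, and at $\alpha=1$ *every* $C^1$ embedding then satisfies (A2)–(A5). The same assumptions have very different consequences when $\alpha<1$.

Let $B_y$ be the continuous centered Gaussian field with $B_y(0)=0$ and $\mathbb E(B_y(u)-B_y(v))^2=\psi_y(u-v)$. Let $\Sigma_y$ be the covariance matrix of the random probability density on $\mathbb R^d$ proportional to
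$$L_y(u)=\exp\big(B_y(u)-\tfrac12\psi_y(u)\big).\tag{2}$$
The available information is $I(X;X_\gamma)=\frac d{2\alpha}\log\gamma+O(1)$, so we define the *score* of a code as
$$\mathcal S(g)=\sup_{q\text{ clamped}}\ \limsup_{\gamma\to\infty}\Big[\mathcal I_\gamma(g,q)-\frac d{2\alpha}\log\gamma\Big].$$
Finally, put $\mathcal S^*=h(Y)-\frac12\mathbb E\log\det(2\pi e\Sigma_Y)$.

**Theorem 3.1 (Exact disentanglement).** *Under Assumption 1 with $0<\alpha<1$, the maximum score over all codes is the finite number $\mathcal S^*$, and the true factors attain it. Moreover:*

*(i) $\mathcal S(g)=-\infty$ unless $\phi$ belongs to the Sobolev space $W^{1,2}$. If it does, then $X$ has a discrete conditional law given $Z$, and*
$$\mathcal S(g)=\mathcal S^*-H(X\mid Z)-\mathcal E(\phi),\qquad \mathcal E(\phi)=\frac12\,\mathbb E\log\frac{\prod_k\det G_{kk}}{\det G}\ge0,\tag{3}$$
*where $G=D\phi(Y)\,\Sigma_Y\,D\phi(Y)^\top$ has diagonal blocks $G_{kk}$.*

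*(ii) A code is a maximizer if and only if $\phi\in W^{1,2}$, $\phi$ is injective off a null set, and at almost every $y$ the matrix $D\phi(y)$ is block diagonal up to a permutation of the blocks.*

*(iii) If all $d_k\ge2$, every maximizer is disentangled. For arbitrary $d_k$, every maximizer that is $C^1$ with everywhere invertible Jacobian is disentangled.*

The proof is in Appx. A.1–A.2. The restriction on scalar factors in (iii) cannot be removed. Kleiner et al. (2026) construct planar bi-Lipschitz maps that satisfy (ii) with a permutation that varies from point to point.

For scalar factors the mechanism is visible in closed form. The proof shows that $\psi_y(u)=\sum_ka_k(y)|u_k|^{2\alpha}$. Hence $\Sigma_y=\mathrm{diag}(a_k^{-1/\alpha}\lambda_k)$, where the $\lambda_k$ are i.i.d. and non-constant. Let $b$ be the matrix $D\phi\,\mathrm{diag}(a_k^{-1/(2\alpha)})$ with its rows scaled to unit length. Then
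$$\mathcal E(\phi)=\mathbb E\big[-\log|\det b|\big]+\frac12\sum_i\mathbb E\Big[\log\sum_kb_{ik}^2\lambda_k-\log\lambda_1\Big].\tag{4}$$
The first term is an orthogonality penalty, which cannot see rotations. By Jensen's inequality, the second is positive unless each row of $b$ has a single nonzero entry. On rough data, InfoMax therefore contains a sparsity penalty on the map from factors to latents.

**Roughness is necessary.** Part (i) uses only (A1)–(A3) and also holds at $\alpha=1$. Take $f(y)=Jy$ with $J^\top J=\mathrm{diag}(a_k)$. Then $\Sigma_y=\mathrm{diag}(a_k^{-1})$ is deterministic. For every orthogonal matrix $O$, the code $\phi(y)=O\,\mathrm{diag}(a_k^{1/2})\,y$ has $G=I$ and is a maximizer. This holds for independent factors and arbitrarily separated energies $a_k$.

For a compact family of codes, neither the limit nor the clamp is needed. Let $\mathcal I_\gamma^*(g)$ be the maximum of (1) over all factorized Gaussian encoders.

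**Corollary 3.2 (Finite noise and resolution).** *In the setting of Theorem 3.1, let $\mathcal F$ be a $C^1$-compact family of $C^1$ embeddings $\phi:\Omega\to\mathbb R^d$ that contains a disentangled code. For each $\eta>0$ there are $\gamma_0,\delta>0$ with the following property. If $\gamma\ge\gamma_0$, every member of $\mathcal F$ within $\delta$ of $\sup_{\mathcal F}\mathcal I^*_\gamma$ is within $C^1$ distance $\eta$ of a disentangled code.*

*For each fixed $\gamma\ge\gamma_0$, the same holds with $\delta/2$ when the encoder sees only the first $n$ coordinates of $X_\gamma$ in an orthonormal basis, provided $n$ is large enough.*

In the Haar basis, the last statement describes a sufficiently fine pixel grid. The proof is in Appx. A.3.

### 3.2 Multiscale Disentanglement

We now take scalar factors, each with its own exponent $0<\alpha_1\le\dots\le\alpha_d\le1$. We drop (A3)–(A5) and replace (A2) by

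- **(A2′)** $\;c\,|y-y'|_\alpha\le\|f(y)-f(y')\|\le C\,|y-y'|_\alpha$, where $|u|_\alpha=\sum_j|u_j|^{\alpha_j}$.

This condition is preserved by every bi-Lipschitz map of image space. It says nothing about angles or interactions. Put $\tau_j=1/(2\alpha_j)$ and $\tau=\sum_j\tau_j$, so that $I(X;X_\gamma)=\tau\log\gamma+O(1)$. Call a code *rate-optimal* if $\limsup_{\gamma\to\infty}\mathcal I_\gamma(g,q)/\log\gamma=\tau$ for some clamped diagonal encoder.

**Theorem 3.3 (Exact hierarchy).** *Under (A1) and (A2′), the true factors are rate-optimal, and:*

*(i) In every rate-optimal code, after a permutation, each $Z_i$ is almost surely a function of $\{Y_j:\alpha_j\le\alpha_i\}$.*

*(ii) Suppose that the exponents are distinct and the factors independent. Then every continuous, injective, rate-optimal code with independent coordinates has $Z_i=\phi_i(Y_i)$ after a permutation, with each $\phi_i$ strictly monotone.*

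*(iii) Under the hypotheses of (ii), consider a second model with $d$ independent factors that satisfies (A1) and (A2′), with any exponents, and gives the same law of $X$. Its factors equal the true ones up to a permutation and monotone reparametrizations.*

The proof is in Appx. A.4. Rougher factors are measured more precisely at low noise. A latent that depends even slightly on a smoother factor inherits the poorer precision of that factor, and so loses a multiple of $\log\gamma$ nats. For bi-Lipschitz self-maps of the metric $|\cdot|_\alpha$, the triangular form is known in geometric group theory (Dymarz, 2010). Part (i) derives it for measurable codes from an information criterion. Independence of the latents is needed in (ii), since replacing $Y_2$ by $Y_1+Y_2$ gives another rate-optimal code.

## 4 EXAMPLES

### 4.1 Sprites

Translating a white unit square on a black background satisfies (A2)–(A5) with $\alpha=1/2$ and $\psi_y(u)=2|u_1|+2|u_2|$. The two position factors have the same scale and may be correlated, yet they are the only maximizers among $C^1$ embeddings, up to permutation and reparametrization. Input-dependent variances are essential here. An encoder without them sees only $\mathbb E\Sigma_Y$, which is a multiple of the identity, and cannot distinguish rotations.

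The assumptions also allow occlusion.

**Proposition 4.1.** *Paint $K$ filled ellipses with distinct nonzero grey levels on a zero background, in a fixed depth order. Let $y_k\in[0,1]^5$ parametrize the center and shape matrix of ellipse $k$ through a smooth embedding. Suppose that, for every $y$, each outline has a point not covered by the ellipses in front of it. Then (A2)–(A5) hold with $\alpha=1/2$.*

The proof is in Appx. A.5. By Theorem 3.1(iii), every measurable maximizer assigns one ellipse to each latent, for any joint density satisfying (A1).

### 4.2 Power-Law Textures

Let $f(y)=\sum_kT_k(\cdot-y_k)$ superpose translated textures on a flat two-dimensional torus, and suppose that $f$ is injective. Assume that $\|T_k(\cdot-t)-T_k\|^2\sim a_k|t|^{2\alpha}$ as $t\to0$, with $a_k>0$. This is the behavior of a power spectrum proportional to $|\omega|^{-2-2\alpha}$. Assume also that the cross-correlations of different textures lie in a Hölder class $C^\theta$ with $2\alpha<\theta<2$.

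The cross terms in $\|f(y)-f(y')\|^2$ are second differences of these cross-correlations, so they are $O(|y-y'|^\theta)$. This gives (A2) and (A3) with $\psi_y(u)=\sum_ka_k|u_k|^{2\alpha}$, and (A4) is immediate. Condition (A5) holds because $|u_k|^{2\alpha}$ is smooth away from the origin, whereas $|u'|^{2\alpha}+|u''|^{2\alpha}$ is not.

## 5 DISCUSSION

Whether a factorized encoder needs a prior depends on the regularity of the data. With equally rough factors, it needs none. With factors of distinct roughness, it recovers their hierarchy, and independence completes the separation. With smooth factors, the high-SNR objective can have entangled maximizers.

These are population results about global optima, with known factor dimensions. They concern the criterion (1). We do not analyze the guidance-based training loss of Anonymous (2027), or any optimization dynamics. Corollary 3.2 gives no rate, and it fixes the SNR before refining the pixel grid. The order matters, because pixel averaging makes a sprite generator Lipschitz. This suggests, although we have not proved it, that the useful noise levels are those at which the position of an edge is uncertain by more than a pixel.

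## REFERENCES

Anonymous. Mind the gaps: Multiscale disentanglement through InfoMax auto-encoders. Under review at *ICLR*, 2027.

D. Barber and F. Agakov. The IM algorithm: A variational approach to information maximization. *NeurIPS*, 2003.

V. Bogachev. *Gaussian Measures*. AMS, 1998.

J. Bourgain, H. Brezis, and P. Mironescu. Another look at Sobolev spaces. In *Optimal Control and Partial Differential Equations*, 2001.

J. Brady et al. Provably learning object-centric representations. *ICML*, 2023.

J. Brady et al. Interaction asymmetry: A general principle for learning composable abstractions. *ICLR*, 2025.

S. Buchholz, M. Besserve, and B. Schölkopf. Function classes for identifiable nonlinear independent component analysis. *NeurIPS*, 2022.

D. Donoho and C. Grimes. Image manifolds which are isometric to Euclidean space. *J. Math. Imaging Vision*, 23, 2005.

T. Dymarz. Large scale geometry of certain solvable groups. *Geom. Funct. Anal.*, 19, 2010.

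L. Evans and R. Gariepy. *Measure Theory and Fine Properties of Functions*. Revised edition, CRC Press, 2015.

L. Gresele et al. Independent mechanism analysis, a new concept? *NeurIPS*, 2021.

A. Hyvärinen and P. Pajunen. Nonlinear independent component analysis: Existence and uniqueness results. *Neural Networks*, 12, 1999.

I. Ibragimov and R. Has'minskii. *Statistical Estimation: Asymptotic Theory*. Springer, 1981.

B. Kleiner, S. Müller, L. Székelyhidi Jr., and X. Xie. Sobolev mappings of Euclidean space and product structure. arXiv:2603.05979, 2026.

S. Lachapelle et al. Additive decoders for latent variables identification and Cartesian-product extrapolation. *NeurIPS*, 2023.

F. Locatello et al. Challenging common assumptions in the unsupervised learning of disentangled representations. *ICML*, 2019.

S. Matthes, Z. Han, and H. Shen. Mechanistic independence: A principle for identifiable disentangled representations. *ICLR*, 2026.

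D.-T. Pham and J.-F. Cardoso. Blind separation of instantaneous mixtures of nonstationary sources. *IEEE Trans. Signal Process.*, 49, 2001.

P. Reizinger et al. Embrace the gap: VAEs perform independent mechanism analysis. *NeurIPS*, 2022.

M. Rolínek, D. Zietlow, and G. Martius. Variational autoencoders pursue PCA directions (by accident). *CVPR*, 2019.

M. Rosenblatt. Remarks on a multivariate transformation. *Ann. Math. Statist.*, 23, 1952.

M. C. Simon, P. Frossard, and C. De Vleeschouwer. Unsupervised disentanglement without compromises: How functional orthogonality enforces identifiability. arXiv:2606.21385, 2026.

M. Wakin, D. Donoho, H. Choi, and R. Baraniuk. The multiscale structure of non-differentiable image manifolds. *SPIE Wavelets XI*, 2005.

A. Yaglom. *Correlation Theory of Stationary and Related Random Functions I*. Springer, 1987.

## A APPENDIX

### A.1 Posterior Estimates

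**Setup.** We assume (A1) and (A2′), which includes (A2). In this subsection $j$ indexes scalar coordinates. Let $\gamma\ge1$, $r_j=\gamma^{-\tau_j}$ and $R=\mathrm{diag}(r_j)$. Positive constants $c,C$ may change from line to line, but do not depend on $\gamma$, $y$ or $u$.

We write $\epsilon(h)\sim\mathcal N(0,\|h\|^2)$ for the pairing of white noise with $h\in\mathcal H$. By Kolmogorov's criterion we may take $y\mapsto\epsilon(f(y))$ continuous.

Draw $Y'$ from the posterior given $X_\gamma$, conditionally independently of $Y$, and put $U=R^{-1}(Y'-Y)$. By Bayes' rule, given $Y=y$ and $\epsilon$, the density of $U$ on $\Omega_y=R^{-1}(\Omega-y)$ is
$$\rho(u)=\frac{p(y+Ru)L(u)}N,\qquad L(u)=e^{\epsilon(\Phi(u))-\frac12\|\Phi(u)\|^2},\qquad \Phi(u)=\sqrt\gamma\,\big(f(y+Ru)-f(y)\big),$$
where $N$ is the normalizer. By (A2′),
$$c|u-v|_\alpha\le\|\Phi(u)-\Phi(v)\|\le C|u-v|_\alpha.\tag{5}$$
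Let $\bar\rho_y(u)=\mathbb E[\rho(u)\mid Y=y]$, the density of $U$ given $Y=y$.

**Lemma A.1 (Posterior width).** *For $u\in\Omega_y$ we have $\bar\rho_y(u)\le Ce^{-c|u|_\alpha^2}$, and $\bar\rho_y(u)\ge c$ if $|u|_\infty\le1$. Moreover, $\mathbb EN^{-1}\le C$ and $I(Y;X_\gamma)\le\tau\log\gamma+C$.*

*Proof.* Let $\ell_u$ be the average of $\log L$ over $\{v\in\Omega_y:|v-u|_\infty\le1\}$. This set has volume at least one, so Jensen's inequality gives $N\ge ce^{\ell_u}$. By (5),
$$\ell_u=\epsilon(\Phi(u)+e_u)-\tfrac12\|\Phi(u)\|^2+O(1+\|\Phi(u)\|),\qquad\|e_u\|\le C,$$
where $e_u$ and the error term are deterministic. Taking $u=0$ gives $\mathbb EN^{-1}\le C$. Using $N\ge ce^{(\ell_0+\ell_u)/2}$ gives
$$\rho(u)\le C\exp\Big(\tfrac12\epsilon(\Phi(u)-e_0-e_u)-\tfrac14\|\Phi(u)\|^2+C\|\Phi(u)\|\Big).$$
The right side has expectation at most $C\exp(-\frac18\|\Phi(u)\|^2+C\|\Phi(u)\|)$. With (5), this proves the upper bound.

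Next choose a constant $T$ such that $\int_{|u|_\infty>T}\bar\rho_y\le1/20$. By Markov's inequality, with probability at least $0.9$, half the mass of $\rho$ lies in $|u|_\infty\le T$. On that event $N\le C\int_{\Omega_y\cap\{|u|_\infty\le T\}}L$. Since $\mathbb EL(u)=1$, it follows that $N\le C$ with probability at least $0.8$. For each $|u|_\infty\le1$, we also have $L(u)\ge c$ with probability at least $0.9$. This proves the lower bound.

Finally, the posterior density at the true value is $p(Y)/(N\det R)$. Hence $I(Y;X_\gamma)=\tau\log\gamma-\mathbb E\log N\le\tau\log\gamma+C$. □

In particular, $U$ has uniformly bounded moments of every order, conditionally on $Y$. For scalar $\varphi\in L^2(\Omega)$, write
$$m_\gamma(\varphi)=\mathbb E\,\mathrm{Var}(\varphi(Y)\mid X_\gamma)=\tfrac12\mathbb E|\varphi(Y')-\varphi(Y)|^2 .$$
Then $m_\gamma(y_j)\le Cr_j^2$. For the code $Z=Y$, the encoder with the posterior mean and covariance $R^2$ therefore gives
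$$\tau\log\gamma-C\le\mathcal I_\gamma\le I(X;X_\gamma)\le\tau\log\gamma+C.\tag{6}$$

Let $P_j$ denote averaging over $y_j$ with respect to Lebesgue measure. The next lemma adapts the characterization of Sobolev spaces by Bourgain et al. (2001).

**Lemma A.2 (Denoising error controls regularity).**

*(i) $m_\gamma(\varphi)\ge cr_j^2\|\varphi-P_j\varphi\|_2^2$ for each $j$.*

*Suppose now that all exponents are equal, and write $r=r_j$.*

*(ii) $m_\gamma(\varphi)\ge cr^2\,\mathrm{Var}\,\varphi(Y)$. If $\liminf_{\gamma\to\infty} m_\gamma(\varphi)/r^2<\infty$, then $\varphi\in W^{1,2}$.*

*(iii) If $\varphi\in W^{1,2}$, then $r^{-1}(\varphi(Y')-\varphi(Y))-\nabla\varphi(Y)\cdot U\to0$ in mean square.*

*The constants do not depend on $\varphi$.*

*Proof.* Divide $\Omega$ into cells $Q$ with sides $1/n_j$, where $n_j=\lceil2/r_j\rceil$. Let $\bar\varphi$ replace $\varphi$ by its average on each cell. Let $\delta_j\bar\varphi$ be the forward difference between neighboring cells in direction $j$, set to zero on the last layer.

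By Lemma A.1, the density of $(Y,Y')$ is at least $c/|Q|$ on pairs of equal or neighboring cells. Summing over these pairs and applying Jensen's inequality gives
$$\|\varphi-\bar\varphi\|_2^2+\sum_j\|\delta_j\bar\varphi\|_2^2\le Cm_\gamma(\varphi).\tag{7}$$

(i) Telescoping and Cauchy–Schwarz give $\|\bar\varphi-P_j\bar\varphi\|_2\le n_j\|\delta_j\bar\varphi\|_2$. Combine this with (7).

(ii) The first claim follows from (i), (A1) and $\|\varphi-P_1\cdots P_d\varphi\|_2\le\sum_j\|\varphi-P_j\varphi\|_2$. For the second, take a sequence along which $m_\gamma(\varphi)=O(r^2)$. By (7), $\bar\varphi\to\varphi$ in $L^2$ and the quotients $n_j\delta_j\bar\varphi$ are bounded in $L^2$. They converge to $\partial_j\varphi$ as distributions, so $\partial_j\varphi\in L^2$.

(iii) Since $\Omega$ is convex,
$$\int_{\{y,\,y+ru\in\Omega\}}|\varphi(y+ru)-\varphi(y)|^2dy\le r^2|u|^2\|\nabla\varphi\|_2^2 .$$
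By Lemma A.1, the expression in (iii) thus has mean square at most $C\|\nabla\varphi\|_2^2$. It is linear in $\varphi$, and it is $O(r|U|^2)$ when $\varphi$ is smooth on the closed cube. Such functions are dense in $W^{1,2}$. □

### A.2 Proof of Exact Disentanglement

We now assume (A1)–(A3) and put $r=\gamma^{-1/(2\alpha)}$. Lemmas A.3–A.5 allow $\alpha=1$.

**Proof sketch.**

*Step 1 (the covariance has a random limit).* The rescaled posterior covariance of a Sobolev code converges in law to $G$ (Lemma A.3).

*Step 2 (the score is explicit).* All other codes have score $-\infty$. Optimizing the encoder and changing variables gives (3) (Lemmas A.4 and A.5).

*Step 3 (the fluctuations determine the axes).* Noise can concentrate the limiting posterior along many different lines. If the covariance is always block diagonal, each of these lines must lie in one block (Lemma A.6).

**Lemma A.3 (Limiting covariance).** *The matrix $\Sigma_y$ is almost surely finite and positive definite. If $\phi\in W^{1,2}$, then $G_\gamma=r^{-2}\mathrm{Cov}(Z\mid X_\gamma)$ converges in law to $G$, and $\mathbb EF(G_\gamma)\to\mathbb EF(G)$ for every Lipschitz function $F$.*

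*Proof.* Fix an interior $y$ satisfying (A3). By polarization, the covariances of the Gaussian fields $\epsilon(\Phi(\cdot))$ converge. By (5) and Kolmogorov's criterion, these fields are tight for locally uniform convergence. Their limit is $B_y$. By equicontinuity, $\|\Phi\|^2\to\psi_y$ locally uniformly.

The function $\psi_y$ is homogeneous of degree $2\alpha$ and comparable to $|u|^{2\alpha}$. Self-similarity, the Gaussian tail of $\sup_{|u|\le1}|B_y|$ and Borel–Cantelli give $\sup_{|u|\le2^n}|B_y|\le n2^{n\alpha}$ for all large $n$, almost surely. So $L_y$ is positive, continuous and has finite moments of every order. This proves the first claim.

Let $\Sigma_\gamma$ be the covariance of $\rho$. For fixed $T$, the covariance of $\rho$ conditioned on $|u|\le T$ converges in law to the corresponding quantity for $L_y$. By Lemma A.1, $\mathbb E\int_{|u|>T}(1+|u|^2)\rho\to0$ as $T\to\infty$, uniformly in $\gamma$. Hence, given $Y=y$, $\Sigma_\gamma$ converges in law to $\Sigma_y$.

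It follows that $D\phi(Y)\Sigma_\gamma D\phi(Y)^\top$ converges in law to $G$. These matrices are uniformly integrable, because $\mathbb E[|\Sigma_\gamma|^2\mid Y]\le C$ and $D\phi\in L^2$. Finally, $G_\gamma$ is the covariance of $r^{-1}(\phi(Y')-\phi(Y))$ given $(Y,X_\gamma)$. By Lemma A.2(iii) and Cauchy–Schwarz, it differs from $D\phi(Y)\Sigma_\gamma D\phi(Y)^\top$ by $o(1)$ in $L^1$. □

**Lemma A.4 (Optimal encoder).** *If $\phi\notin W^{1,2}$, then $\mathcal S(g)=-\infty$. Otherwise*
$$\mathcal S(g)=h(Z)-\tfrac12\sum_k\mathbb E\log\det(2\pi eG_{kk}).\tag{8}$$
*Moreover, $\mathcal S^*$ is finite.*

*Proof.* Put $S'=S/r^2$ and $\bar S'=\bar S/r^2$. For every clamped encoder,
$$\mathcal I_\gamma-\tfrac d{2\alpha}\log\gamma\le h(Z)-\tfrac d2\log2\pi-\tfrac12\mathbb E\big[\log\det S'+\mathrm{tr}(S'^{-1}G_\gamma)\big],\tag{9}$$
with equality when $\mu$ is the posterior mean.

Suppose that the left side is bounded below along a sequence $\gamma\to\infty$. Along that sequence,
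$$\log\det\bar S'+\Lambda^{-1}\mathrm{tr}(\bar S'^{-1}\mathbb EG_\gamma)\le C.\tag{10}$$
Lemma A.2(ii), applied to linear combinations of the coordinates of $\phi$, gives $\mathbb EG_\gamma\succeq c\,\mathrm{Cov}(Z)$. This matrix is positive definite because $Z$ has a density. The function $\log s+c/s$ is bounded below and diverges at $0$ and $\infty$. So (10) confines the eigenvalues of $\bar S'$, and hence of $S'$, to some interval $[1/M,M]$. Then (10) also bounds $\mathbb EG_\gamma$, and Lemma A.2(ii) gives $\phi\in W^{1,2}$.

Let $F_M(A)$ be the minimum of $\log\det S'+\mathrm{tr}(S'^{-1}A)$ over symmetric block-diagonal $S'$ with spectrum in $[1/M,M]$. This function is Lipschitz, so $\mathbb EF_M(G_\gamma)\to\mathbb EF_M(G)$. By the previous paragraph, every clamped encoder has limiting value at most
$$h(Z)-\tfrac d2\log2\pi-\tfrac12\mathbb EF_M(G)$$
for some $M$. Conversely, for each $M$, clipping the eigenvalues of the diagonal blocks of $G_\gamma$ to $[1/M,M]$ defines a clamped encoder that attains this value.

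As $M\to\infty$, $F_M(G)$ decreases from the integrable variable $\mathrm{tr}\,G$ to $d+\sum_k\log\det G_{kk}$. Monotone convergence gives (8).

The same argument applies to $Z=Y$ with a single block of size $d$, where (8) equals $\mathcal S^*$. By (6), this value is finite. □

**Lemma A.5 (Entropy of a Sobolev code).** *If a code has $\phi\in W^{1,2}$, then $D\phi$ is invertible almost everywhere, $X$ has a discrete conditional law given $Z$, and*
$$h(Z)=h(Y)+\mathbb E\log|\det D\phi(Y)|-H(X\mid Z),$$
*with all terms finite. Moreover, $H(X\mid Z)=0$ if and only if $\phi$ is injective off a null set.*

*Proof.* Outside a set of arbitrarily small measure, a Sobolev map and its derivative agree with a $C^1$ map and its derivative (Evans & Gariepy, 2015, §6.6). So, up to a null set, $\Omega$ is a countable disjoint union of sets on which such an agreement holds.

The critical values of a $C^1$ map from $\mathbb R^d$ to $\mathbb R^d$ form a null set, and $Z$ has a density. Hence $\det D\phi\ne0$ almost everywhere. After subdividing the pieces and discarding a null set, $\phi$ is the restriction of a diffeomorphism on each piece. Therefore
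$$p_Z(z)=\sum_{y:\,\phi(y)=z}\frac{p(y)}{|\det D\phi(y)|},$$
and the conditional law of $Y$ has atoms proportional to these terms. Since $f$ is injective,
$$H(X\mid Z)=\mathbb E\log\frac{p_Z(Z)\,|\det D\phi(Y)|}{p(Y)}.$$
The integrand is nonnegative, and it vanishes exactly when the sum has one term. The variables $\log p_Z(Z)$, $\log p(Y)$ and $\log^+|\det D\phi(Y)|$ are integrable, so all terms are finite. □

Now let $\alpha<1$ and fix $y$. We use the spectral representation of fields with stationary increments (Yaglom, 1987). It states that a continuous variogram can be written uniquely as
$$\psi_y(u)=u^\top Qu+\int|e^{i\xi\cdot u}-1|^2\,\nu(d\xi),\tag{11}$$
where $Q\succeq0$ and $\nu$ is a symmetric measure on $\mathbb R^d\setminus\{0\}$ that integrates $\min(1,|\xi|^2)$.

Since $\psi_y$ grows more slowly than $|u|^2$, we have $Q=0$. This is where $\alpha<1$ enters. Let $\Gamma\subset\mathbb R^d\setminus\{0\}$ be the support of $\nu$. By homogeneity and uniqueness, $\Gamma$ is invariant under multiplication by nonzero reals. It spans $\mathbb R^d$, because $\psi_y>0$ away from the origin.

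**Lemma A.6 (Fluctuations determine the basis).** *Let $A$ be invertible, and let $V_i$ be the span of its $i$-th block of rows. Then $A\Sigma_yA^\top$ is almost surely block diagonal if and only if $\Gamma\subset V_1\cup\dots\cup V_K$.*

*Proof.* The change of variables $u\mapsto Au$ replaces $\Gamma$ by $A^{-\top}\Gamma$. We may therefore assume that $A=I$ and $V_i=E_i$.

Suppose that $\Gamma\subset\bigcup_iE_i$. By (11), $\psi_y$ is a sum of functions of the separate blocks. So $B_y$ has the law of a sum of independent fields, one on each block. The density (2) factorizes, and its covariance is block diagonal.

Conversely, suppose that $\Sigma_y$ is almost surely block diagonal. Let $\mathcal T$ be the set of bounded continuous functions $t$ for which the density proportional to $e^tL_y$ almost surely has block-diagonal covariance. This set is closed under adding constants. By dominated convergence, it contains every continuous function that is the pointwise limit of a uniformly bounded sequence in $\mathcal T$.

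Realize $B_y(u)$ as white noise on the real Hilbert space $L^2(\nu;\mathbb C)$, paired with $\xi\mapsto e^{i\xi\cdot u}-1$. For $w\in L^2(\nu;\mathbb C)$, put
$$t_w(u)=\mathrm{Re}\int(e^{i\xi\cdot u}-1)\,w(\xi)\,\nu(d\xi).$$
The Cameron–Martin theorem states that $B_y+t_w$ and $B_y$ have equivalent laws (Bogachev, 1998, §2.4). Hence every bounded $t_w$ lies in $\mathcal T$.

Take $w$ to be a finite complex combination of functions $1_D/\nu(D)$, where the balls $D$ shrink to points of $\Gamma$. In the limit, $\mathcal T$ contains every real trigonometric polynomial with frequencies in $\Gamma$.

Let $\xi_1,\dots,\xi_d\in\Gamma$ be any basis, with dual basis $e_1,\dots,e_d$. Every bounded continuous function on $\mathbb R$ is a bounded pointwise limit of trigonometric polynomials. Since $\Gamma$ contains all nonzero multiples of each $\xi_j$, the set $\mathcal T$ contains $\sum_jt_j(\xi_j\cdot u)$ for all bounded continuous $t_j$.

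Fix $m$, and let $\chi(s)=\max(0,1-|s|)$. Choose $t_m(s)=\log(\delta+\chi(s))$, and $t_j(s)=\log(\delta+\chi(ns))$ for $j\ne m$. Let $\delta\to0$ along a sequence. Almost surely, for every integer $n\ge1$, the density proportional to
$$L_y(u)\,\chi(\xi_m\cdot u)\prod_{j\ne m}\chi(n\,\xi_j\cdot u)$$
then has block-diagonal covariance.

These laws have a common compact support. As $n\to\infty$, they converge to the law on the line $\{se_m\}$ with density proportional to $\chi(s)L_y(se_m)$. Its covariance is a positive multiple of $e_me_m^\top$. This matrix is therefore block diagonal, so $e_m$ lies in a single block.

This holds for every $m$, so $(e_m)$ is a union of bases of the blocks. The same is then true of the dual basis $(\xi_m)$. Every point of $\Gamma$ belongs to some basis drawn from $\Gamma$, so $\Gamma\subset\bigcup_iE_i$. □

**Assembling the theorem.**

*The formula.* Substitute Lemma A.5 into (8), and use $\det G=(\det D\phi)^2\det\Sigma_Y$. This gives (3). Fischer's inequality states that $\det G\le\prod_k\det G_{kk}$ for $G\succ0$, with equality exactly when $G$ is block diagonal. This proves (i) and shows that $\mathcal S(g)\le\mathcal S^*$.

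By Lemma A.6, $\mathcal E(\phi)=0$ if and only if
$$\Gamma\subset V_1\cup\dots\cup V_K\quad\text{for almost every }y,\tag{12}$$
where the $V_i$ are the spans of the row blocks of $D\phi(y)$.

*The true axes satisfy (12).* The squared norm in (A4) is a fixed linear combination of the squared distances between its four images. By (A3) and (11), condition (A4) therefore says that
$$\int|e^{i\xi\cdot u}-1|^2\,|e^{i\xi\cdot v}-1|^2\,\nu(d\xi)=0\qquad(u\in E_k,\ v\in E_l,\ k\ne l).$$
If some $\xi\in\Gamma$ had nonzero components in both $E_k$ and $E_l$, we could choose $\xi\cdot u=\xi\cdot v=1$ and make the integral positive. Hence $\Gamma\subset\bigcup_kE_k$. So (12) holds whenever the $V_i$ are a permutation of the $E_k$. In particular, $Z=Y$ has score $\mathcal S^*$.

*No other axes satisfy (12).* Suppose that (12) holds at $y$. The set $\Gamma\cap E_k$ spans $E_k$, so $E_k=\bigoplus_i(E_k\cap V_i)$.

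Suppose that at least two summands are nonzero. Then $E_k=W'\oplus W''$ for nonzero subspaces with $\Gamma\cap E_k\subset W'\cup W''$. Let $E'$ and $E''$ be the orthogonal complements of $W''$ and $W'$ in $E_k$. Then $E_k=E'\oplus E''$, and each $\xi\in\Gamma$ is orthogonal to $E'$ or to $E''$. By (11), $\psi_y(u'+u'')=\psi_y(u')+\psi_y(u'')$, which contradicts (A5).

Thus each $E_k$ lies in a single $V_i$. Both families decompose $\mathbb R^d$ into $K$ nonzero subspaces, so they agree up to a permutation. Together with Lemma A.5, this proves (ii).

*The permutation is constant.* If $\phi$ is $C^1$ with invertible Jacobian, the block pattern holds everywhere by continuity and is locally constant. It is then constant on $\Omega$.

Suppose instead that all $d_k\ge2$. For two blocks of equal size, the required rigidity is a theorem of Kleiner et al. (2026). We give the short argument for general blocks. Take two scalar coordinates $\phi_a,\phi_b$ of one latent. The form $\omega=d\phi_a\wedge d\phi_b$ has integrable coefficients, and smooth approximation in $W^{1,2}$ shows that it is closed.

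At almost every $y$, the two gradients are linearly independent and lie in one subspace $E_{k(y)}$. So $\omega_{mn}=0$ whenever $m$ and $n$ belong to different blocks. For $m,n$ in block $k$ and $l$ outside it, closedness gives
$$\partial_l\omega_{mn}=-\partial_m\omega_{nl}-\partial_n\omega_{lm}=0.$$
The set $\{y:k(y)=k\}$ is the set on which some such $\omega_{mn}$ is nonzero. Up to a null set, it therefore depends only on $y_k$. Two sets of positive measure that depend on different blocks intersect in positive measure. Hence $k(y)$ is almost everywhere constant.

In both cases, each latent has zero derivative outside one fixed factor, so it is a function of that factor. Injectivity of each $\phi_k$ off a null set follows from that of $\phi$ by Fubini's theorem. This proves (iii). □

### A.3 Proof of Corollary 3.2

The best unclamped encoder uses the posterior mean and the diagonal blocks of the posterior covariance. Thus
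$$\mathcal I^*_\gamma(g)-\tfrac d{2\alpha}\log\gamma=h(Z)-\tfrac12\sum_k\mathbb E\log\det\big(2\pi e\,(G_\gamma)_{kk}\big).\tag{13}$$
Let $\phi_n\to\phi$ in $\mathcal F$ and $\gamma_n\to\infty$, and let $G_n$ be the associated rescaled covariance. The entropies converge by the change-of-variables formula. The Lipschitz constant of $\phi_n-\phi$ tends to zero, so Lemmas A.1 and A.3 show that $G_n$ converges in law to $G$, with bounded second moments.

It remains to control the logarithms from below. Gaussians maximize entropy at a given covariance, and $|\det D\phi_n|\ge c$. With Fischer's inequality, this gives
$$\tfrac12\sum_k\log\det(G_n)_{kk}\ge h(\rho)-C=\mathbb E[\log N-\log p(Y)\mid X_{\gamma_n}]-C.$$
The equality holds because $h(\rho)$ is the posterior entropy of $Y/r$, whose posterior density at the true value is $p(Y)/N$. Since $\mathbb EN^{-1}\le C$, the negative part of the right side is bounded in $L^2$.

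The logarithms are therefore uniformly integrable, and (13) converges to $\mathcal S^*-\mathcal E(\phi)$ along every such sequence. By compactness, the convergence is uniform on $\mathcal F$ and $\mathcal E$ is continuous. By Theorem 3.1, $\mathcal E$ vanishes exactly on the disentangled members of $\mathcal F$. It is thus bounded away from zero at distance at least $\eta$ from them, which proves the first claim.

Restricting the encoder's input can only lower $\mathcal I^*_\gamma$. For a fixed code and a fixed $\gamma$, the posterior covariances given $n$ coordinates are bounded and converge almost surely, by martingale convergence. Fatou's lemma then shows that the restricted objective converges to $\mathcal I^*_\gamma$. Apply this to one code within $\delta/4$ of the supremum. For large $n$, every $\delta/2$-maximizer of the restricted objective is a $\delta$-maximizer of $\mathcal I_\gamma^*$. □

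### A.4 Proof of the Exact Hierarchy

The true factors are rate-optimal by (6). Constants below may depend on the code and on $\Lambda$.

(i) Since $m_\gamma(y_j)\le Cr_j^2$, the Gaussian entropy bound gives
$$I(Y_{\ge n};X_\gamma\mid Y_{<n})\ge\sum_{j\ge n}\tau_j\log\gamma-C.$$
By the chain rule and Lemma A.1,
$$I(Y_{<n};X_\gamma)\le\sum_{j<n}\tau_j\log\gamma+C.\tag{14}$$

Let $j(i)$ be the largest $j$ for which $\phi_i\ne P_j\phi_i$ in $L^2$. It exists because $Z_i$ is not constant. Then $Z_i$ is a function of $Y_{\le j(i)}$. Order the latents so that $j(i)$ is non-decreasing. For a clamped encoder $q=\prod_iq_i$, Lemma A.2(i) gives
$$\mathbb E\log q_i\le-\tfrac12\log(2\pi\bar S_i)-\frac{m_\gamma(\phi_i)}{2\Lambda\bar S_i}\le-\tfrac12\log m_\gamma(\phi_i)+C\le\tau_{j(i)}\log\gamma+C.\tag{15}$$

Suppose that $j(n)<n$ for some $n$, and take the largest such $n$. Then $Z_{\le n}$ is a function of $Y_{<n}$, and $\tau_{j(i)}\le\tau_i$ for all $i>n$. Use $h(Z)\le h(Z_{\le n})+h(Z_{>n})$. Apply the Barber–Agakov bound to the first $n$ latents, and (15) to the rest. With (14), this gives
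$$\mathcal I_\gamma\le I(Y_{<n};X_\gamma)+\sum_{i>n}\tau_i\log\gamma+C\le(\tau-\tau_n)\log\gamma+C.$$
Such a code is not rate-optimal.

A rate-optimal code therefore has $j(i)\ge i$, and so $\tau_{j(i)}\le\tau_i$, for all $i$. Summing (15) shows that $\sum_i\tau_{j(i)}\ge\tau$. Hence $\alpha_{j(i)}=\alpha_i$ for all $i$, which proves (i).

(ii) We follow the uniqueness argument for the Rosenblatt (1952) transform. By (i) and continuity, $\phi_k$ depends only on $y_{\le k}$. By invariance of domain, $\phi$ is an open map on the interior of $\Omega$. So each map $y_{\le k}\mapsto\phi_{\le k}$ is open as well.

Assume inductively that $\phi_i$ is a strictly monotone function of $y_i$ for $i<k$. For fixed $y_{<k}$, the map $y_k\mapsto\phi_k(y_{<k},y_k)$ sends each open interval to a slice of an open set. It is thus continuous and open, and hence strictly monotone. By connectedness, its direction does not depend on $y_{<k}$.

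The variables $Z_{<k}$ and $Y_{<k}$ determine each other. So both $Z_k$ and $Y_k$ are independent of $Y_{<k}$. For almost every $y_{<k}$, the map above therefore carries the law of $Y_k$ to the law of $Z_k$. Only one continuous monotone map with a given direction does this. By continuity, $\phi_k$ does not depend on $y_{<k}$.

(iii) Both generators are homeomorphisms from the cube onto the support of $X$. The factors of the second model thus form a continuous, injective code with independent coordinates. By (6), $\tau$ is determined by the law of $X$, so this code is rate-optimal. Apply (ii). □

### A.5 Proof of Proposition 4.1

Write ellipse $k$ as $\{s:\Theta_k(s,y_k)\le0\}$, where $\Theta_k=(s-m_k)^\top A_k(s-m_k)-1$. On its outline, put $\xi_k(s)=\nabla_{y_k}\Theta_k/|\nabla_s\Theta_k|$.

*Local scaling.* Let $y^n,\tilde y^n\to y$, with $t_n\downarrow0$ and $(y^n-\tilde y^n)/t_n\to u$. The two images differ only in strips along the outlines. Near a point $s$ of outline $k$, the strip has width $t_n|\xi_k(s)\cdot u_k|+o(t_n)$, uniformly in $s$.

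By the visibility assumption the outlines are distinct, so they meet in finitely many points. Discs of radius $\eta$ around these points contribute $O(\eta t_n)$ to the squared distance. Outside these discs, for large $n$, the contrast $\kappa_k(s)$ across outline $k$ is locally constant. It is nonzero exactly where the outline is visible. Letting $n\to\infty$ and then $\eta\to0$ gives
$$\frac{\|f(y^n)-f(\tilde y^n)\|^2}{t_n}\to\psi_y(u)=\sum_k\int_{\text{outline }k}\kappa_k(s)^2\,|\xi_k(s)\cdot u_k|\,ds.\tag{16}$$
This proves (A3). Since $\psi_y$ is additive over the factors, expanding the squared norm in (A4) proves that condition too.

*Non-degeneracy.* Suppose that $\xi_k(s)\cdot v=0$ along an arc. The quadratic polynomial $\partial_v\Theta_k$ vanishes on that arc, so it is a multiple of $\Theta_k$. Evaluating at $s=m_k$ shows that the multiple is zero. Hence $\partial_vA_k=0$ and $\partial_vm_k=0$, so $v=0$. In particular, $\psi_y(u)>0$ for $u\ne0$.

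*Irreducibility.* Suppose that (A5) fails, and take nonzero $u'\in E'$ and $u''\in E''$. Equality holds in the triangle inequality in (16) for both $u'+u''$ and $u'-u''$. So $(\xi_k\cdot u')(\xi_k\cdot u'')=0$ on a visible arc. One of the two terms then vanishes on a subarc, which contradicts non-degeneracy.

*Roughness.* Once the ellipses in front are known, the image determines an arc of the next outline, and an arc determines an ellipse. So $f$ is injective. The ratio $\|f(y)-f(\tilde y)\|^2/|y-\tilde y|$ is therefore continuous and positive off the diagonal. By (16), every sequence approaching the diagonal has a subsequence along which the ratio has a finite positive limit. Compactness of $\Omega$ gives (A2). □
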